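\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Can a Multirate Planner Be Convex under Input Bounds? A Local, Short-Horizon Characterization for Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multirate controllers for differentially flat systems plan with a convex program and leave the nonlinearity to a tracking layer. We determine, locally and at short horizons, when this is compatible with bounded inputs. A convex planner is a convex set of start--end pairs in a space of any dimension, linked to the plant by a time-invariant encoder and decoder that need not be continuous. Its authority is the fraction of the input range whose motions it reproduces while all of its plans remain executable. For real analytic, strongly accessible control-affine systems with independent inputs, we prove a dichotomy at every state, singular or not. If the system is static feedback linearizable there, any authority below one is attainable on a small neighborhood. Otherwise the best authority tends to zero with the horizon $T$, provided the execution error is $o(T)$. For the unicycle on a bounded open set, the best authority with error $\varepsilon\le T\le1$ has exact order $\sqrt{T+\varepsilon/T}$, and an explicit six-state planner attains this order.
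\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{L}{ayered} controllers make constrained nonlinear control tractable by planning on a simple model and tracking the plan with fast feedback \cite{girard,herbert,rosolia,ames}. Agrawal \emph{et al.}~\cite{agrawal} gave a constructive version for differentially flat systems. Their planner is a linear Model Predictive Controller (MPC) in flat coordinates, and their tracker keeps the plant in a tube around the plan. They leave input constraints to future work, and they note that singular points of the flat coordinates require separate analysis.

Input bounds are usually nonconvex in flat coordinates. A substantial literature replaces them by convex restrictions \cite{faiz,simon,tiriolo,farger}. Another approach lifts the state to a larger space in which a linear predictor is more accurate \cite{korda}. This raises a basic question. Can a sufficiently good choice of flat output, dynamic extension or lifting make the planner convex while giving up only a fixed fraction of the actuation?

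The closest results we know concern exact linearization. Jakubczyk and Respondek \cite{jr} characterized linearizability by a diffeomorphism and static feedback. Baratchart and Pomet \cite{bp} showed that, at generic points, allowing a homeomorphism of state and input does not enlarge this class. Shang \emph{et al.}~\cite{shang} and Deka \cite{deka} recently gave conditions for exact Koopman embeddings, which may raise the dimension but leave the input unchanged. A planner has more freedom than these notions allow. It may have extra states and inputs, discard most motions of the plant, and be executed only approximately.

In this work we answer the question locally and at short horizons, for analytic, strongly accessible control-affine systems with independent inputs. Time-invariant convex planners with error $o(T)$ can retain a fixed fraction of the input range as the horizon $T$ tends to zero if and only if the system is \emph{static} feedback linearizable (Theorem~\ref{thm:main}). There is no restriction on the dimension of the planner or the regularity of its interface, and singular states are included. Flatness is therefore not enough: the planar quadrotor and the unicycle both fail the test. For the unicycle on a bounded open set we determine the loss up to constant factors (Theorem~\ref{thm:uni}).

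The proof turns convexity into a rule for averaging two trajectories, and then shows that only linearizable systems have such a rule. Several ingredients have precedents. Averaging arguments limit the power of convex formulations in discrete optimization \cite{kun,lubin}, and topological obstructions to means go back to Aumann and Eckmann \cite{aumann,eckmann}. Our rescaling and covering arguments follow ideas of Pansu \cite{pansu} and Gromov \cite{gromov}, and the unicycle exponent is related to the exponent $2/3$ for H\"older maps into the Heisenberg group \cite{gromov,wy}. Our unicycle planner uses oscillations in the spirit of Nash \cite{nash} and of the transverse functions of Morin and Samson \cite{ms}.

\section{PRELIMINARIES}

The Euclidean and maximum norms are $\norm{\cdot}$ and $\norm{\cdot}_\infty$. Neighborhoods are open. A family of vector fields is \emph{bracket generating} at a point if the fields and their iterated Lie brackets span the tangent space there.

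\subsection{Control-Affine Systems}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u, \label{eq:sys}
\end{equation}
where $x$ lies in an open set $\Xcal\subset\R^n$, $u\in\R^m$, and $f$ and $g=[g_1,\dots,g_m]$ are smooth. An \emph{$L$-trajectory} is a solution whose input is measurable and satisfies $\norm{u(t)}_\infty\le L$. The actuator bound is normalized to $L=1$. A nominal input, such as hover thrust, is absorbed into $f$.

\begin{definition}
System \eqref{eq:sys} is \emph{static feedback linearizable} at $x_0$ if, near $x_0$, there are a diffeomorphism $\xi=\Xi(x)$ onto an open subset of $\R^n$ and a smooth feedback $v=\alpha(x)+\beta(x)u$, with $\beta$ invertible, such that $\dot\xi=A\xi+Bv$ with $(A,B)$ controllable.
\end{definition}

When $g$ has rank $m$, this holds if and only if the distributions $G_k=\operatorname{span}\{\operatorname{ad}_f^jg_i:j\le k\}$ are involutive and of constant rank near $x_0$, and $G_{n-1}$ has rank $n$ \cite{jr}.

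\begin{example}[Unicycle: Coordinates]
\label{ex:coord}
On $\Xcal=\R^3$, the unicycle is
\begin{equation}
\dot x_1=u_1\cos x_3,\quad \dot x_2=u_1\sin x_3,\quad \dot x_3=u_2. \label{eq:uni}
\end{equation}
It is flat away from rest, but $G_0$ is nowhere involutive. We use the global coordinates $s=x_3$ and
\[
a=x_1\cos x_3+x_2\sin x_3,\quad b=x_1\sin x_3-x_2\cos x_3 .
\]
For fixed $s$, the map $(x_1,x_2)\mapsto(a,b)$ is an isometry. The \emph{side slip} of a Lipschitz curve is $\theta=\dot b-a\dot s$. The curve solves \eqref{eq:uni} exactly when $\theta=0$, and its inputs are then $u_1=\dot a+b\dot s$ and $u_2=\dot s$.
\end{example}

\subsection{Convex Planners}

\begin{definition}
\label{def:planner}
Let $\Scal\subset\Xcal$ be open. A \emph{convex planner} on $\Scal$ with \emph{horizon} $T>0$, \emph{error} $\varepsilon\ge0$ and \emph{authority} $\sigma\in(0,1]$ consists of a convex subset $\Zcal$ of a real vector space, a convex set $\Kcal\subset\Zcal\times\Zcal$, an encoder $\Xi:\Scal\to\Zcal$ and a decoder $\Pi:\Zcal\to\R^n$ such that:

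(P1) $\norm{\Pi(\Xi(x))-x}\le\varepsilon$ for all $x\in\Scal$.

(P2) For each $(z,z')\in\Kcal$, some $1$-trajectory satisfies $\norm{x(0)-\Pi(z)}\le\varepsilon$ and $\norm{x(T)-\Pi(z')}\le\varepsilon$.

(P3) Each $\sigma$-trajectory $x:[0,T]\to\Scal$ satisfies $(\Xi(x(0)),\Xi(x(T)))\in\Kcal$.
\end{definition}

Condition (P2) says that feasible plans can be executed within the actuator bound. Condition (P3) says that the planner accepts every transfer that needs only a fraction $\sigma$ of that bound. The maps $\Xi$ and $\Pi$ are arbitrary, and all the data may depend on $T$ and $\varepsilon$.

\begin{remark}
For an MPC with dynamics $z_{i+1}=A_dz_i+B_dv_i$ and convex constraints, $\Kcal$ is the set of pairs $(z_0,z_N)$ over all feasible plans. Here $T$ is the duration of all $N$ steps, and $N$ is unrestricted. A dynamic extension, as in \cite{agrawal}, is covered by assigning it a value depending on $x$ at the two ends of the horizon. In between it is free. If $\Kcal$ were allowed to be nonconvex, authority one with error zero would be trivial.
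\end{remark}

\subsection{Tools from Geometric Control}

We use the following standard facts.

\textbf{(F1)} \cite{sj} Suppose \eqref{eq:sys} is analytic and $\partial_t+f,g_1,\dots,g_m$ are bracket generating on $\R\times\Xcal$. For $x\in\Xcal$, $\sigma>0$ and small $h>0$, the states reached from $x$ at time exactly $h$ by $\sigma$-trajectories form a set with nonempty interior.

\textbf{(F2)} \cite{sontag} Solutions of a control-affine system converge uniformly when their inputs are uniformly bounded and converge weak-$*$. In particular, a uniform limit in $\Xcal$ of $L$-trajectories is an $L$-trajectory.

\textbf{(F3)} (Chow--Rashevskii \cite{bellaiche,jean}) Suppose the brackets of length at most $k$ of finitely many smooth fields span the tangent space at a point. Then any two nearby points $q,q'$ are joined by a concatenation of forward and backward integral curves of total duration at most $C\norm{q-q'}^{1/k}$. The neighborhood and $C$ are uniform under $C^\infty$-small perturbations of the fields.

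\textbf{(F4)} (Nilpotent approximation \cite{bellaiche,jean}) Let $\{Y_w\}$ be a bracket generating family depending smoothly on a parameter $w$. Let $D^k(q)$ be the span at $q$ of its brackets of length at most $k$. There are coordinates centered at $q$ and weighted dilations $\delta_\lambda$ such that, as $\lambda\to0$, $\lambda\delta_\lambda^*Y_w$ converges in $C^\infty_{\rm loc}$ to a field $\hat Y_w$, locally uniformly in $w$, with $\hat Y_w(0)=Y_w(q)$.\footnote{The usual statement concerns finite families. Use privileged coordinates for a finite subfamily that spans the same space of $k$-jets at $q$, with $k$ large. Every $Y_w$ then has weighted order at least $-1$, and Taylor's formula gives uniformity in $w$.} Call a finite subfamily \emph{full at $q$} if its brackets of length at most $k$ span $D^k(q)$ for every $k$. A subfamily is full at $q$ if and only if its approximations are bracket generating at $0$.

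\section{PLANNER CONSTRUCTION}

We construct two planners, which the later sections show to be essentially the best possible.

\subsection{Static Feedback Linearizable Systems}

The first is a linear MPC as in \cite{agrawal}, with a local inner approximation of the input set in the manner of \cite{simon}.

\begin{lemma}
\label{lem:sfl}
Let \eqref{eq:sys} be static feedback linearizable at $x_0$, and let $\sigma\in(0,1)$. There are a neighborhood $\Scal$ of $x_0$ and $T_0>0$ such that every horizon $T\le T_0$ admits a convex planner on $\Scal$ with error $0$, authority $\sigma$, and $\Kcal$ a polytope in $\R^{2n}$.
\end{lemma}

\begin{proof}
After a linear feedback we may assume $A^n=0$. Write $v=\alpha(x_0)+\beta(x_0)\nu$ and fix $\sigma<\sigma_1<\sigma_2<1$. On a small neighborhood $V$ of $x_0$, $\norm{u}_\infty\le\sigma$ implies $\norm{\nu}_\infty\le\sigma_1$, and $\norm{\nu}_\infty\le\sigma_2$ implies $\norm{u}_\infty\le1$. Choose $\Scal$ so that $\Xi(\Scal)$ is an open box with compact closure in $\Xi(V)$. Choose $T_0$ so that linear trajectories from this closure with $\norm{\nu}_\infty\le1$ stay in $\Xi(V)$ up to time $T_0$.

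Let $\Kcal$ consist of the pairs $(\xi(0),\xi(T))$ with $\xi(0)$ in the closed box and $\nu$ constant on each of $N$ equal subintervals, $\norm{\nu}_\infty\le\sigma_2$. This is a polytope. Take $\Zcal=\R^n$, and let $\Pi$ be any extension of $\Xi^{-1}$. Then (P1) and (P2) hold with $\varepsilon=0$.

The endpoint $\xi(T)$ depends on $\nu$ only through the moments $\int_0^1t^j\nu(Tt)\,dt$, $0\le j<n$. The moments of measurable inputs bounded by one form a compact convex set $\mathcal M$ with $0$ in its interior. Those of $N$-step inputs form compact convex sets $\mathcal M_N$, which converge to $\mathcal M$ in Hausdorff distance, as one sees by averaging over subintervals. Hence $\sigma_1\mathcal M\subset\sigma_2\mathcal M_N$ for some $N$ independent of $T$. This gives (P3).
\end{proof}

\subsection{The Unicycle}

The second planner adds three states to the pose. Its decoder converts side slip into small oscillations. The added states cancel these oscillations at encoded points, so every pose is represented exactly.

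\begin{lemma}
\label{lem:uni}
Let $\Scal\subset\R^3$ be bounded and open. There is $c>0$ such that, whenever $0<T\le1$ and $0\le\varepsilon\le T$, the unicycle has a convex planner on $\Scal$ with horizon $T$, error $\varepsilon$ and authority $c\sqrt{T+\varepsilon/T}$. It is a single integrator in $\R^6$ with box constraints.
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{T+\varepsilon/T}\le\sqrt2$ and $\sigma=c\rho$, with $c\le1/2$ to be chosen. Implied constants depend only on $\Scal$.

\emph{First, we construct the oscillation.} Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(t-k)^2=1$. Let $n_k=1$ for even $k$ and $n_k=2$ for odd $k$. In the coordinates of Example~\ref{ex:coord}, set $\chi_k=\chi(a/\rho-k)$, $\psi_k=n_k(b-k\rho s)/\rho^2$, and
\begin{align*}
h_1&=\rho\sum_k\chi_k\frac{\sin\psi_k}{n_k},\qquad
h_2=2\rho\sum_k\chi_k\cos\psi_k,\\
h_3&=\rho^2\sum_k\Big[\chi_k^2\frac{\sin2\psi_k}{2n_k}
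+2\chi_k\chi_{k+1}\sum_\pm\frac{\sin(\psi_k\pm\psi_{k+1})}{n_k\pm n_{k+1}}\Big].
\end{align*}
Only consecutive $\chi_k$ overlap. Expanding $h_2\partial_bh_1=2(\sum_k\chi_k\cos\psi_k)^2$ therefore gives
\begin{equation}
1+\partial_bh_3-h_2\partial_bh_1=0. \label{eq:cancel}
\end{equation}
Let $\mathsf D=\partial_s+a\partial_b$. On the support of $\chi_k$ we have $\mathsf D\psi_k=n_k(a-k\rho)/\rho^2=O(1/\rho)$. Thus $h_1,h_2=O(\rho)$ and $h_3=O(\rho^2)$. Applying $\mathsf D$ or $\partial_a$ multiplies these bounds by $\rho^{-1}$, and applying $\partial_b$ multiplies them by $\rho^{-2}$. Along any curve,
\begin{equation}
\dot h_i=(\mathsf Dh_i)\dot s+(\partial_ah_i)\dot a+(\partial_bh_i)\theta. \label{eq:hdot}
\end{equation}

\emph{Second, we define the planner.} Its state is $z=(x,\zeta)\in\R^3\times\R^3$. With $s,a,b,h_i$ evaluated at $x$, let
\[
\Xi(x)=\big(x,\,-h_1,\,-h_2,\,h_1h_2-h_3\big),
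\]
and let $\Pi(z)$ be the pose with coordinates
\begin{align*}
\bar s&=s+\zeta_1+h_1,\qquad \bar a=a+\zeta_2+h_2,\\
\bar b&=b+\zeta_3+h_3+a\zeta_1+(a+\zeta_2)h_1 .
\end{align*}
Substitution gives $\Pi(\Xi(x))=x$. Define $\Zcal$ by restricting $x$ to a fixed box containing $\Scal$ and requiring $|\zeta_1|,|\zeta_2|\le C_0\rho$ and $|\zeta_3|\le C_0\rho^2$. Let $\Kcal$ consist of the pairs $(z,z+Tv)\in\Zcal\times\Zcal$ with
\[
|v_1|,\dots,|v_5|\le C_0\sigma,\qquad |v_6|\le C_0\rho\sigma .
\]
Along a $\sigma$-trajectory in $\Scal$ we have $\theta=0$. By \eqref{eq:hdot}, $h_1$ and $h_2$ then vary at rate $O(\sigma)$, and $h_1h_2-h_3$ at rate $O(\rho\sigma)$. So (P3) holds for a suitable $C_0$ depending only on $\Scal$.

\emph{Finally, we execute a plan.} Decode the segment $z+tv$, $0\le t\le T$. Along it $\dot s,\dot a,\theta=O(\sigma)$, so $\dot{\bar s},\dot{\bar a}=O(\sigma/\rho)=O(c)$. The side slip of the decoded curve is
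\begin{align*}
\dot{\bar b}-\bar a\dot{\bar s}={}&\theta+\dot h_3-h_2\dot h_1+\dot\zeta_3+(\zeta_1+h_1)\dot a\\
&+h_1\dot\zeta_2-(\zeta_2+h_2)(\dot s+\dot\zeta_1).
\end{align*}
By \eqref{eq:cancel} and \eqref{eq:hdot}, the terms containing $\theta$ cancel. Every remaining term is $O(\rho\sigma)$.

Start the unicycle at $\Pi(z)$, and let its $(s,a)$ coordinates follow $(\bar s,\bar a)$ at double speed. At time $T/2$ it differs from $\Pi(z+Tv)$ only in $b$, and by at most $C_1\rho\sigma T=C_1c(T^2+\varepsilon)$. In the remaining time, traverse a square of area at most $C_1cT^2$ in the $(s,a)$ plane. This changes $b$ by the signed area, so a suitable square reduces the error to at most $C_1c\varepsilon$. All inputs used are $O(\sqrt c)$. For small $c$, (P2) follows.
\end{proof}

\section{MAIN RESULT}

We now prove the converse of Lemma~\ref{lem:sfl} under the following assumption.

\begin{assumption}
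\label{as:1}
The maps $f,g$ are real analytic, $g$ has rank $m$ everywhere, and $\partial_t+f,g_1,\dots,g_m$ are bracket generating on $\R\times\Xcal$ (strong accessibility).
\end{assumption}

\begin{definition}
\label{def:mean}
A \emph{mean} for \eqref{eq:sys} on an open set $U\subset\Xcal$ is a continuous map $\mu:U\times U\to\Xcal$ with $\mu(x,x)=x$ and $\mu(x,y)=\mu(y,x)$ that has the following property for some $\sigma\in(0,1]$ and $\Lambda>0$. Whenever $x(t),y(t)$ are $\sigma$-trajectories in $U$ with piecewise constant inputs, $\mu(x(t),y(t))$ is a $\Lambda$-trajectory.
\end{definition}

The argument has three stages. Planners produce a mean, a mean forces $G_0$ to be involutive, and the mean then descends to a smaller system. Assumption~\ref{as:1} is in force throughout this section.

\subsection{From Planners to Means}

\begin{lemma}
\label{lem:limit}
Suppose a neighborhood $\Scal$ of $x_0$ carries convex planners with a common authority $\sigma$, horizons $T_j\to0$ and errors $\varepsilon_j=o(T_j)$. Then there is a mean on a neighborhood of $x_0$.
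\end{lemma}

\begin{proof}
On $\Scal\times\Scal$ define
\[
\mu_j(x,y)=\Pi_j\big(\half\Xi_j(x)+\half\Xi_j(y)\big).
\]
This map is symmetric, and $\norm{\mu_j(x,x)-x}\le\varepsilon_j$. Say that $q,q'\in\Scal\times\Scal$ are \emph{one step apart} if they are the two ends, in either order, of a pair of $\sigma$-trajectories in $\Scal$ of duration $T_j$. By (P3), convexity and (P2), $\mu_j(q)$ and $\mu_j(q')$ then lie within $\varepsilon_j$ of the corresponding ends of a $1$-trajectory of duration $T_j$.

Let $B_R$ be the closed ball of radius $R$ about $x_0$, with $R$ chosen so that $B_{3R}\subset\Xcal$. For large $j$, if $\mu_j(q)\in B_{2R}$, that trajectory stays in $B_{3R}$ and
\begin{equation}
\norm{\mu_j(q')-\mu_j(q)}\le CT_j, \label{eq:step}
\end{equation}
where $C$ is independent of $j,q,q'$.

Fix $x\in\Scal$ and a small $h>0$. By (F1), some input bounded by $\sigma$ steers $x$ to an interior point of its time-$h$ reachable set. The same input steers every nearby $\tilde x$ into that set. Hence there are $\sigma$-trajectories in $\Scal$ from $x$ and from $\tilde x$ that coincide on $[h,2h]$. If $T_j\le h$, this interval contains a multiple of $T_j$. Applying this to both factors, each $q\in\Scal\times\Scal$ has a neighborhood $V(q,h)$, independent of $j$, all of whose points are at most $4h/T_j$ steps from $q$.

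Take $q=(x_0,x_0)$ and $4Ch<R/2$. By \eqref{eq:step}, there is a neighborhood $U$ of $x_0$ with $\mu_j(U\times U)\subset B_R$ for large $j$. Applying \eqref{eq:step} again, for every $q\in U\times U$ and all small $h$,
\[
\limsup_{j\to\infty}\ \sup_{\tilde q\in V(q,h)}\norm{\mu_j(\tilde q)-\mu_j(q)}\le4Ch .
\]
Pass to a subsequence that converges on a countable dense subset of $U\times U$. The estimate shows that it converges everywhere to a continuous map $\mu$, and that $\mu_j(q_j)\to\mu(q)$ whenever $q_j\to q$. The limit is symmetric and satisfies $\mu(x,x)=x$.

Let $x(t),y(t)$ be $\sigma$-trajectories in $U$. Sample them at multiples of $T_j$ and concatenate the $1$-trajectories supplied above. This gives a curve $\eta_j$ in $B_{3R}$, with input $u_j$ and jumps of total size $O(\varepsilon_j/T_j)$. Thus
\[
\eta_j(t)=\eta_j(0)+\int_0^t\big(f(\eta_j)+g(\eta_j)u_j\big)\,d\tau+o(1).
\]
Moreover $\eta_j(t)\to\mu(x(t),y(t))$. Taking a weak-$*$ limit of the $u_j$ and using dominated convergence shows that $\mu(x(t),y(t))$ is a $1$-trajectory.
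\end{proof}

A mean also acts on motions in which the drift is reversed or switched off.

\begin{lemma}
\label{lem:relax}
Let $\mu$ be a mean on $U$. Suppose curves $x,y$ in $U$ satisfy
\[
\dot x=u_0f(x)+g(x)u,\qquad \dot y=u_0f(y)+g(y)u',
\]
where the scalar $u_0$ and the inputs $u,u'$ are measurable and bounded by $L$. Then $\eta=\mu(x,y)$ satisfies $\dot\eta=u_0f(\eta)+g(\eta)v$ with $v$ bounded by $L\Lambda/\sigma$.
\end{lemma}

\begin{proof}
Rescale time so that $L=\sigma$. Consider piecewise constant triples $(u_0,u,u')$ with $u_0=\pm1$ and $u,u'$ bounded by $\sigma$. For these, Definition~\ref{def:mean} and time reversal give the stated equation with $v$ bounded by $\Lambda$. The given triple is a weak-$*$ limit of such triples. The conclusion follows from (F2) and continuity of $\mu$.
\end{proof}

\subsection{A Mean Forces Involutivity}

\begin{lemma}
\label{lem:inv}
If there is a mean on $U$, then $G_0$ is involutive on $U$.
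\end{lemma}

\begin{proof}
Suppose not. The Lie algebra generated by the $g_i$ has locally constant rank on an open dense set. So near some $x_*\in U$ its rank is a constant $\ell>m$. Let $P$ be the plaque through $x_*$ in a Frobenius chart, identified with an open cube in $\R^\ell$. Let $d(x,y)$ be the infimal time needed to join $x$ to $y$ within $P$ by $\dot x=g(x)u$ with $\norm{u}_\infty\le1$. By (F3), $d$ is a metric inducing the usual topology.

By Lemma~\ref{lem:relax} with $u_0=0$, $\mu$ sends pairs of short curves tangent to $G_0$ to short curves tangent to $G_0$. Hence, near $(x_*,x_*)$, it maps $P\times P$ into $P$ and is Lipschitz for $d$. We work in this neighborhood. All chains have coefficients in $\mathbb Z/2$. Call a singular chain \emph{horizontal} if its simplices are Lipschitz maps into $(P,d)$, and write $|c|$ for the support of a chain $c$.

\emph{First, every horizontal cycle $c$ of dimension $k\ge1$ bounds a horizontal chain supported in $\mu(|c|\times|c|)$.} Gluing the simplices of $c$ along equal faces gives a finite polyhedron $\Gamma$, a cycle $\gamma$ on it, and a map $\psi:\Gamma\to|c|$, Lipschitz on each simplex, with $\psi_\#\gamma=c$. Let $\Delta:\Gamma\to\Gamma\times\Gamma$ be the diagonal and let $\tau$ exchange the factors. The map $\nu=\mu\circ(\psi\times\psi)$ satisfies $\nu\circ\Delta=\psi$ and $\nu\circ\tau=\nu$.

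The class $\Delta_*[\gamma]$ is $\tau$-invariant. By the K\"unneth formula, it is a sum of classes of the forms $\alpha\times\beta+\beta\times\alpha$ and $\alpha\times\alpha$. A class of the first form has a representative $e+\tau_\#e$. So does a class of the second form. To see this, represent $\alpha$ by a simplicial cycle and subdivide the product cells barycentrically, ordering vertices by cell dimension. Then $\alpha\times\alpha$ is represented by a $\tau$-invariant sum of $k$-simplices, each given by a flag of cells of dimensions $0,1,\dots,k$. No such flag is fixed by $\tau$, because a $\tau$-invariant product cell has even dimension.

Consequently $\Delta_\#\gamma=e+\tau_\#e+\partial e'$ for some piecewise linear chains $e,e'$. Applying $\nu_\#$ gives $c=\partial(\nu_\#e')$, which proves the claim.

\emph{Second, some horizontal $\ell$-chain has support of positive measure.} Fix a small affine $\ell$-simplex $\Sigma$ near $x_*$ and a small $\delta>0$. For a fine enough triangulation of $\Sigma$, there is a chain map $\phi$ sending each simplex to a horizontal chain in the $\delta$-neighborhood of that simplex. Indeed, keep the vertices fixed, treat the edges by (F3), and treat higher dimensions inductively by the claim. The supports stay small because $\mu$ is continuous and $\mu(x,x)=x$.

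These neighborhoods are convex. By the acyclic carrier theorem, $\phi$ is chain homotopic within them to the inclusion. If $x\in\Sigma$ is farther than $\delta$ from $\partial\Sigma$, then $\partial\phi(\Sigma)$ is therefore nonzero in $H_{\ell-1}(\R^\ell\setminus\{x\};\mathbb Z/2)$. It follows that $x\in|\phi(\Sigma)|$.

\emph{Finally, every horizontal $\ell$-simplex has an image of measure zero.} Such a simplex is Lipschitz for the Euclidean metric. Also, $y-x$ lies within $O(d(x,y)^2)$ of the subspace $G_0(x)$. So the derivative of the simplex has rank at most $m<\ell$ wherever it exists, and the area formula applies. This contradicts the second step.
\end{proof}

\subsection{Reduction to a Smaller System}

The next observation allows us to exclude singular points.

\begin{lemma}
\label{lem:link}
Let $V\subset\R^\ell$ be open, and let $\nu:V\times V\to\R^\ell$ be continuous and symmetric with $\nu(p,p)=p$. Suppose that near $p_*\in\Acal\cap V$ the set $\Acal$ is an embedded submanifold of positive codimension. Then there are $p,p'$ arbitrarily close to $p_*$ with $p\notin\Acal$ and $\nu(p,p')\in\Acal$.
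\end{lemma}

\begin{proof}
Otherwise, near $p_*$, $\nu$ avoids $\Acal$ whenever either argument does. Take a small sphere linking $\Acal$ and a point $p_1$ on it. In codimension one, the sphere is a pair of points. For $p$ on the sphere put $p^t=(1-t)p+tp_1$. The homotopy $\nu(p,p^t)$, followed by $\nu(p^t,p_1)$, contracts the sphere in the local complement of $\Acal$. This is impossible.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Suppose $m<n$ and there is a mean near $x_0$. Then there are analytic coordinates $(p,w^1,w^2)\in\R^{n-m}\times\R^r\times\R^{m-r}$ near $x_0$, with $r\ge1$, in which $G_0$ is spanned by the $w$ directions and
\begin{equation}
\dot p=\tilde f(p)+\tilde g(p)w^1. \label{eq:red}
\end{equation}
With $w^1$ as input, \eqref{eq:red} satisfies Assumption~\ref{as:1} and has a mean near $p(x_0)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inv}, there are analytic coordinates $(p,w)$ on a cube $Q_p\times Q_w$ centered at $x_0$ in which $G_0$ is spanned by the $w$ directions. Then $\dot p=F(p,w)$, and $\dot w$ can be assigned freely. Restrict the mean to a smaller cube $U=U_p\times U_w$ such that $\mu(U\times U)$ is relatively compact in the chart. Write $\mu=(M,W)$.

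The fields $Y_w=\partial_t+F(\cdot,w)$, $w\in Q_w$, are bracket generating on $\R\times Q_p$. If they were not, Nagano's theorem \cite{nagano} would give a submanifold $O$ of positive codimension to which all of them are tangent. Then $\partial_t+f$ and the $g_i$ would be tangent to $O\times Q_w$, contrary to Assumption~\ref{as:1}.

\emph{Step 1: a midpoint identity.} Lemma~\ref{lem:relax} with $u_0=0$ shows that $M=M(p,p')$ does not depend on $w,w'$, and that $W(p,w,p',w')$ is Lipschitz in $w,w'$. With $u_0=1$, it shows that if $w,w'$ are constant, $\dot p=F(p,w)$ and $\dot p'=F(p',w')$, then
\begin{equation}
\tfrac{d}{dt}M(p,p')=F\big(M(p,p'),W(p,w,p',w')\big). \label{eq:M}
\end{equation}
Since $M$ does not jump when $w,w'$ do, \eqref{eq:M} also holds for piecewise constant $w,w'$.

Start $p$ and $p'$ at the same point, and alternate between $(w,w')$ and $(w',w)$ on equal intervals whose length tends to zero. Both curves converge to the solution of $\dot p=\half F(p,w)+\half F(p,w')$, and so does $M(p,p')$. By symmetry and continuity, the right side of \eqref{eq:M} converges to $F(p,W(p,w,p,w'))$. Hence, for all $p\in U_p$ and $w,w'\in U_w$,
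\begin{equation}
F\big(p,W(p,w,p,w')\big)=\half F(p,w)+\half F(p,w'). \label{eq:mid}
\end{equation}

\emph{Step 2: the rank of $\partial_wF$ does not depend on $w$.} Let $E(p)$ be the span of the differences $F(p,w)-F(p,w')$ over $Q_w$, and put $r(p)=\dim E(p)$. The range of $\partial_wF(p,w)$ lies in $E(p)$. We show that it equals $E(p)$ on $U$.

Fix $p$ and a vector $e$ not orthogonal to $E(p)$. The analytic function $\varphi=e^TF(p,\cdot)$ is nonconstant, so its critical set is a proper analytic subset of $Q_w$. Suppose this set meets $U_w$. It then has a manifold point in $U_w$. Lemma~\ref{lem:link}, applied to $\nu(w,w')=W(p,w,p,w')$, gives a noncritical $w$ and some $w'$ for which $\nu(w,w')$ is critical. But \eqref{eq:mid} and the Lipschitz bound on $\nu$ give
\begin{align*}
\varphi(\tilde w)-\varphi(w)&=2\varphi(\nu(\tilde w,w'))-2\varphi(\nu(w,w'))\\
&=O(\norm{\tilde w-w}^2).
\end{align*}
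So $w$ is critical, a contradiction. Thus every vector orthogonal to the range of $\partial_wF(p,w)$ is orthogonal to $E(p)$.

\emph{Step 3: the rank does not depend on $p$.} Suppose it does. By Step 2,
\[
\Acal=\{p\in U_p:r(p)<\textstyle\max_{U_p}r\}
\]
is a nonempty proper analytic subset of $U_p$. Apply (F4) to the family $Y_w$, and note that $\dim D^1(0,p)=r(p)+1$. The dimensions of the $D^k$ are lower semicontinuous, and locally only finitely many $k$ matter. We can therefore choose a manifold point $p_*$ of $\Acal$ near which every $\dim D^k(0,\cdot)$ is constant along $\Acal$.

By analyticity in $w$, there are $w_0=0,w_1,\dots,w_l\in U_w$ such that the $Y_{w_i}$ are full at $(0,p_*)$. Put $\omega_i(p,p')=W(p,w_i,p',0)$. By \eqref{eq:mid},
\[
Y_{\omega_i(p,p)}(t,p)=\half\big(Y_{w_i}+Y_0\big)(t,p).
\]
Rescale this identity about $(0,p_*)$. Since $\omega_i$ is continuous, the limit is $\hat Y_{\omega_i(p_*,p_*)}=\half(\hat Y_{w_i}+\hat Y_0)$. These fields have the same linear span as the $\hat Y_{w_i}$, so the $Y_{\omega_i(p_*,p_*)}$ are full at $(0,p_*)$.

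Lemma~\ref{lem:link}, applied to $M$, gives $p\notin\Acal$ and $p'$, arbitrarily close to $p_*$, with $\bar p=M(p,p')\in\Acal$. Write $\bar w_i=\omega_i(p,p')$. Because the dimensions of the $D^k$ are constant along $\Acal$, the $Y_{\bar w_i}$ are full at $(0,\bar p)$ once $p,p'$ are close enough to $p_*$. Fix such a pair. Enlarge the list of $w_i\in U_w$, and with it the list of $\bar w_i$, so that the $Y_{w_i}$ are also full at $(0,p)$.

Let $p'(t)$ solve $\dot p'=F(p',0)$ from $p'$, and define
\[
\Theta(t,\tilde p)=\big(t,M(\tilde p,p'(t))\big).
\]
This map sends $(0,p)$ to $(0,\bar p)$. By \eqref{eq:M}, it sends integral curves of $Y_{w_i}$ to curves with velocity $Y_\omega(\Theta)$, where $\omega=\omega_i(\tilde p,p'(t))$ tends to $\bar w_i$ as $(t,\tilde p)\to(0,p)$.

Set $\Theta_\lambda=\delta_\lambda^{-1}\circ\Theta\circ\delta_\lambda$, using (F4) at $(0,p)$ in the source and at $(0,\bar p)$ in the target. Then $\Theta_\lambda(0)=0$. The rescaled source fields satisfy (F3) uniformly in $\lambda$, and the rescaled target fields are locally uniformly bounded. So the $\Theta_\lambda$ are uniformly H\"older on a fixed neighborhood of $0$. A subsequence converges to a continuous map $\hat\Theta$ that sends integral curves of the source fields $\hat Y_{w_i}$ to integral curves of the target fields $\hat Y_{\bar w_i}$.

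The map $\hat\Theta$ is smooth near $0$. Indeed, the source fields are bracket generating. Hence some composition of their flows, applied to $0$, is a submersion in the flow times at a small tuple of times. Appending the inverse flows makes its value there equal to $0$. The composite of this submersion with $\hat\Theta$ is the corresponding composition of target flows, which is smooth.

It follows that $d\hat\Theta(0)$ sends each bracket of source fields to the same bracket of target fields. The target fields are bracket generating, so $d\hat\Theta(0)$ is onto. Source and target have equal dimension, so it is invertible. It maps $D^1(0,p)$ onto $D^1(0,\bar p)$, and therefore $r(p)=r(\bar p)$. This contradicts $p\notin\Acal$ and $\bar p\in\Acal$.

\emph{Step 4: the reduced system.} The matrix $\partial_wF$ has constant rank $r$ on $U$. Since the $Y_w$ are bracket generating, $r\ge1$. After reordering the components of $p$ and making a $p$-dependent analytic change of $w$, we have
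\[
F(p,w)=\big(c_0+w^1,\ \Phi(p,w^1)\big)
\]
on a cube centered at $x_0$, with $c_0$ constant. Step 1 and the bracket generating property of the $Y_w$ also hold in these coordinates, after shrinking $U$. The first block of \eqref{eq:mid} says that the $w^1$ component of $W(p,w,p,w')$ is the midpoint of those of $w$ and $w'$. The second block then says that $\Phi(p,\cdot)$ preserves midpoints near $0$. Being analytic, it is affine.

This gives \eqref{eq:red} with $\tilde g$ of rank $r$. The $Y_w$ have the same linear span as $\partial_t+\tilde f$ and the columns of $\tilde g$, so Assumption~\ref{as:1} holds. By \eqref{eq:M} and boundedness of $W$, the map $M$ is a mean for \eqref{eq:red}.
\end{proof}

\subsection{The Characterization}

\begin{theorem}[Main Result]
\label{thm:main}
Under Assumption~\ref{as:1}, the following are equivalent at every $x_0\in\Xcal$.

(a) System \eqref{eq:sys} is static feedback linearizable at $x_0$.

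(b) For each $\sigma\in(0,1)$, some neighborhood of $x_0$ carries, for all small horizons, a convex planner with authority $\sigma$, error $0$, and $\Kcal$ a polytope in $\R^{2n}$.

(c) For some $\sigma>0$, some neighborhood of $x_0$ carries convex planners with authority $\sigma$, horizons $T_j\to0$ and errors $\varepsilon_j=o(T_j)$.

(d) System \eqref{eq:sys} has a mean on a neighborhood of $x_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sfl} gives (a)$\Rightarrow$(b), the implication (b)$\Rightarrow$(c) is immediate, and Lemma~\ref{lem:limit} gives (c)$\Rightarrow$(d).

We prove (d)$\Rightarrow$(a) by induction on $n$. If $m=n$, take $v=f(x)+g(x)u$. Otherwise apply Lemma~\ref{lem:reduce}. By induction, there are coordinates $\xi$ on the $p$-space and an invertible feedback $\tilde w=\alpha(p)+\beta(p)w^1$ such that $\dot\xi=A\xi+B\tilde w$ with $(A,B)$ controllable. Then $(\xi,\tilde w,w^2)$ are coordinates near $x_0$ in which $G_0$ is spanned by the last $m$ directions. A static feedback gives
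\[
\dot\xi=A\xi+B\tilde w,\qquad \dot{\tilde w}=v^1,\qquad \dot w^2=v^2,
\]
which is linear and controllable.
\end{proof}

Negating (c) gives a bound that is uniform over all planners.

\begin{corollary}
\label{cor:no}
Under Assumption~\ref{as:1}, suppose \eqref{eq:sys} fails to be static feedback linearizable at some point of an open set $\Scal\subset\Xcal$. For each $\sigma>0$ there is $c>0$ such that no convex planner on $\Scal$ with authority $\sigma$ has $T\le c$ and $\varepsilon\le cT$.
\end{corollary}

\noindent\textbf{Discussion.}
Consider a linear MPC with convex constraints that accepts the encoded samples of every $\sigma$-trajectory in $\Scal$. Suppose its encoding error, and the tube in which $1$-trajectories follow its decoded plans, are at most $c^2/2$. In the setting of Corollary~\ref{cor:no}, its sampling period must exceed $c/2$, since otherwise some multiple of the period would be a forbidden horizon in $[c/2,c]$. Neither more planner states nor a better tracker can remove this restriction.

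Short horizons are essential. If $\Scal$ is convex and any two of its points are joined by a $1$-trajectory of duration $T$, then $\Kcal=\Scal\times\Scal$ has authority one. The theorem also does not cover planners that rebuild their constraints around the current state, or relaxations in which only optimal solutions are executable. It applies to a mixed-integer planner on any open set that is served by a single integer assignment.

\section{RESULTS FOR AERIAL AND GROUND VEHICLES}

\begin{example}[Planar Quadrotor]
Let $e(\varphi)=(-\sin\varphi,\cos\varphi)$, and let $\gamma>0$ be the gravitational acceleration. The system
\[
\dot p=v,\quad \dot v=(\gamma+u_1)e(\varphi)-\gamma e(0),\quad \ddot\varphi=u_2
\]
satisfies Assumption~\ref{as:1} and is flat near hover. However, $[g_1,\operatorname{ad}_fg_2]=\pm e'(\varphi)\cdot\partial_v$ never lies in $G_1$. Corollary~\ref{cor:no} therefore applies on every open set. Adding two integrators to the thrust gives a system that is static feedback linearizable at hover. Lemma~\ref{lem:sfl} then provides a convex planner, but its authority is measured against a bound on $\ddot u_1$.
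\end{example}

\begin{example}[Unicycle: The Singularity at Rest]
Add any number of integrators to either input of \eqref{eq:uni}, and bound the new inputs. Assumption~\ref{as:1} still holds. At rest, with all added states zero, the Jacobian linearization is uncontrollable, so (a) fails. Corollary~\ref{cor:no} thus applies on every open set containing a rest state. Limits on input derivatives do not restore convexity there.
\end{example}

For the unicycle itself, the loss can be determined up to constants. Let $\sigma^*(T,\varepsilon)$ be the supremum of the authorities of convex planners for \eqref{eq:uni} on $\Scal$ with horizon $T$ and error $\varepsilon$.

\begin{theorem}
\label{thm:uni}
For each nonempty bounded open $\Scal\subset\R^3$, there are $c,C>0$ such that, whenever $0<T\le1$ and $0\le\varepsilon\le T$,
\[
c\sqrt{T+\varepsilon/T}\ \le\ \sigma^*(T,\varepsilon)\ \le\ C\sqrt{T+\varepsilon/T}.
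\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:uni} gives the lower bound. For the upper bound, consider any planner with authority $\sigma$. Since $\sigma\le1$, we may assume that $T$ is small.

\emph{First, we choose a loop.} There is a closed $1$-trajectory in $\Scal$ whose position traces the boundary of a triangle once. Drive forward at headings $s_0+\alpha$ and $s_0-\alpha$, then back up at heading $s_0$, turning in place at the corners. Both $\alpha>0$ and the sides can be taken small. Let $\tau$ be the duration and $A_0>0$ the enclosed area.

Slow this loop by the factor $\sigma$ and add a rest, so that it lasts $NT$ with $N=\lceil\tau/(\sigma T)\rceil$. Let $z_0,\dots,z_N=z_0$ be its encoded samples. By (P3), $\Kcal$ contains all pairs $(z_i,z_{i+1})$ and $(z_i,z_i)$. For $0\le i\le j\le N$, let $p_{ij}\in\R^2$ be the position of the pose $\Pi(\half z_i+\half z_j)$.

\emph{Second, we bound the area that these points span.} By convexity and (P2), each of $p_{i+1,j}$, $p_{i,j+1}$ and $p_{i+1,j+1}$ is within $\varepsilon$ of the final position of a $1$-trajectory of duration $T$ that starts within $\varepsilon$ of the pose indexed by $(i,j)$. The heading along that trajectory stays within $T+\varepsilon$ of the heading of this pose. So the three points lie in a rectangle centered at $p_{ij}$ with half-length $T+2\varepsilon\le3T$ and half-width
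\begin{equation}
T(T+\varepsilon)+2\varepsilon\le2(T^2+\varepsilon). \label{eq:width}
\end{equation}
Divide the region $\{0\le t_1\le t_2\le N\}$ into $N^2$ triangles, using the integer grid and the diagonals from $(i,j)$ to $(i+1,j+1)$. Let $H$ be the piecewise affine map with $H(i,j)=p_{ij}$. Each triangle maps into one of the rectangles, so the image of $H$ has area at most $24N^2T(T^2+\varepsilon)$.

\emph{Finally, we bound this area from below.} The boundary of the region consists of the diagonal and two sides. Since $p_{iN}=p_{0i}$, the two sides map to the same closed polygon, traversed in the same direction. The image of the diagonal therefore has even winding number about every point that $H$ misses. But the image of the diagonal stays within $\varepsilon+\sigma T\le2T$ of the original position loop. It thus winds once about every point of the triangle farther than $2T$ from its boundary. For small $T$,
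\[
A_0/2\le24N^2T(T^2+\varepsilon).
\]
Since $N\le(\tau+1)/(\sigma T)$, this gives
\[
\sigma^2\le48(\tau+1)^2A_0^{-1}(T+\varepsilon/T).\qedhere
\]
\end{proof}

\begin{remark}
The choice of encoder and decoder does affect the rate. Suppose both are the identity. Average a forward motion at heading $s_0+\alpha$ with a backward motion at heading $s_0-\alpha$. The result is a sideways displacement of size $\sigma T\sin\alpha$. For small $T$, \eqref{eq:width} then forces $\sigma=O(T+\varepsilon/T)$. The six-state planner improves this to its square root, and Theorem~\ref{thm:uni} shows that no planner improves the order further.
\end{remark}

\section{CONCLUSIONS}

For analytic, strongly accessible control-affine systems with independent inputs, three local properties coincide: static feedback linearizability, the existence of a mean on trajectories, and the existence of convex planners that keep a fixed fraction of the input range as $T\to0$ with error $o(T)$. Flatness alone provides linear planning dynamics, but it does not provide such planners. For the unicycle on a bounded open set, the best error-free convex planner keeps a fraction of order $\sqrt T$.

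The general proof uses compactness and gives no rate. Sharp rates for the quadrotor and for vehicles with trailers remain open, as does the number of integer variables needed to recover a given authority.

\end{document}
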